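# Exact Limits of Logistic Regression on Matrix-Masked Data without a Gaussian Covariate Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nghiem, Ding and Wu showed that logistic slopes can be estimated from noisy matrix-masked data when the covariates follow a Gaussian mixture. We determine how much of this survives for general covariates, assuming a uniformly random mask, fixed dimension and finite fourth moments. If individual risks are unrestricted and the slope is nonzero, the compatible slopes form an explicit open half-space together with one point. Suppose instead that the risks lie in a known compact subinterval of $(0,1)$, there are at least two covariates, and the noise satisfies $\sigma^4/n\to0$. Then the asymptotic minimax error on the log-odds scale equals the error of the best uniform linear approximation to the logit on that interval. A rescaled least squares estimator attains this value, and no estimator does better even when no noise is added. On intervals symmetric about $1/2$, the worst-case error of the Gaussian mixture estimator is more than eight times as large.

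## 1 Introduction

Sensitive records are often perturbed before an analyst sees them, so it is important to know which conclusions the perturbed data can support. Triple matrix masking multiplies the data by a random orthogonal matrix during collection (Wu et al., 2017; Ding et al., 2020). Combined with local Gaussian noise, it provides differential privacy without a trusted data manager (Ding et al., 2022).

Masking preserves two sample moments. These suffice for linear regression but do not determine the logistic likelihood. Nghiem, Ding and Wu (2024) addressed this difficulty by extending an identity of Haggstrom (1983). If the covariates of interest are homoscedastic Gaussian with a linear mean given the response and any confounders, their logistic slope is the least squares slope divided by the residual variance. The resulting corrected least squares (cLS) estimator is consistent when $\sigma^4/n\to0$. It also performed well in two examples outside the model, which raises the question of how far the Gaussian assumption can be relaxed. The coefficients of the confounders were left unestimated.

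Earlier work gives partial answers. Halperin et al. (1971) documented the bias of the Gaussian mixture formula for other covariate laws. Least squares finds the right direction for Gaussian or elliptical covariates (Brillinger, 1982; Li and Duan, 1989), and Duan and Li (1991) bounded its error through the departure from elliptical symmetry. Polynomial approximations of the likelihood give moment-based estimators with upper error bounds (Zhang et al., 2012; Huggins et al., 2017). The closest distribution-free result is that of Owen and Roediger (2014): the logistic slope makes an acute angle with the difference of the class means. To our knowledge, neither the identified set (Manski, 2003) nor the minimax error has been determined.

In this paper, we determine both, for a uniformly random mask and a fixed number of covariates with finite fourth moments. For unrestricted risks, we sharpen the inequality of Owen and Roediger and show that the moments imply nothing more. This also settles what can be learned about the confounder coefficients. For risks in a known compact interval and at least two covariates, we obtain the exact minimax absolute and relative errors when $\sigma^4/n\to0$. The direction of the cLS estimator cannot be improved, but its scalar multiplier can.

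The proofs reduce the problem to the one-dimensional distribution of the individual risk. They then use classical moment theory (Karlin and Studden, 1966), Cassels' inequality (Watson, 1955), and the duality between uniform approximation and design (Kiefer and Wolfowitz, 1959). The lower bound without noise comes from reflecting the sample about its own least squares axis.

## 2 Notations and model setup

A raw record consists of a row vector $X\in\mathbb R^p$, with $p$ fixed, and a response $Y\in\{0,1\}$. Let $\eta=P(Y=1\mid X)$ be the individual risk and $g(h)=\log\{h/(1-h)\}$. The logistic model is
$$L=g(\eta)=\beta_0+X\beta. \tag{1}$$
From $n$ independent records $(\mathbf X^*,\mathbf y^*)$, the analyst receives
$$\mathbf X=\mathbf M\mathbf X^*+\sigma_x\mathbf U,\qquad \mathbf y=\mathbf M\mathbf y^*+\sigma_y\mathbf v, \tag{2}$$
where $\mathbf U$ and $\mathbf v$ have independent standard normal entries. The noise levels are known and may depend on $n$. We write $\sigma=\max(\sigma_x,\sigma_y)$ and impose two conditions throughout.

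**Condition 1.** The mask $\mathbf M$ is uniform on the orthogonal matrices that fix $\mathbf 1_n$. The mask, the noise and the raw data are independent.

**Condition 2.** The vector $X$ has finite fourth moments and nonsingular covariance, and $\eta\in H$ almost surely. The known set $H$ is either $(0,1)$ or a compact subinterval of positive length.

Let $\mathcal P_H$ be the class of laws satisfying (1) and Condition 2. The *moments* of such a law are $m=(\pi,\mu,V,c)$, where
$$\pi=EY,\qquad \mu=EX,\qquad V=\operatorname{Var}X,\qquad c=\operatorname{Cov}(X,Y)\in\mathbb R^{p\times1}.$$
We measure slopes by $\|u\|^2=u^\top Vu$, so that $\|\hat\beta-\beta\|$ is the root mean square error of the centered log-odds. Balls, rotations and orthogonality of slopes refer to this norm. Put
$$b=V^{-1}c,\qquad r=\|b\|,\qquad \tau^2=\pi(1-\pi)-r^2,$$
and let $\beta_\perp$ be the component of $\beta$ orthogonal to $b$. Since $b$ is also the least squares slope of $\eta$ on $X$,
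$$\operatorname{Var}L=\|\beta\|^2,\qquad \operatorname{Cov}(L,\eta)=c^\top\beta,\qquad \operatorname{Var}\eta\ge r^2. \tag{3}$$
In particular, $\tau^2\ge E\{\eta(1-\eta)\}>0$. If $r=0$, then (3) forces $\beta=0$, so we assume $r>0$.

A family of laws is *regular* if its fourth moments are bounded and both $r$ and $\lambda_{\min}(V)$ are bounded away from zero. Let $\hat m$ consist of the sample moments of the released data, with $\sigma_x^2I$ subtracted from the covariance. Its distribution is the same as if $\mathbf M=I$. Hence, by Chebyshev's inequality and uniformly over regular families,
$$|\hat m-m|=O_P(\delta_n),\qquad \delta_n=(1+\sigma^2)/\sqrt n. \tag{4}$$
Write $\hat b=\hat V^{-1}\hat c$. The cLS estimator is $\hat b$ divided by an estimate of $\tau^2$, and it converges to $b/\tau^2$ when $\delta_n\to0$.

## 3 Methodology

### 3.1 Slopes compatible with two moments

Let $\mathcal I_H(m)$ be the set of slopes of all laws in $\mathcal P_H$ with moments $m$. Our statements concern $m$ for which it is nonempty. For a law $Q$ of $\eta$, define
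$$T(Q)=\operatorname{Cov}_Q\{g(\eta),\eta\},\qquad S(Q)=\operatorname{Var}_Q\,g(\eta).$$
Let $\mathcal Q$ contain the laws on $H$ with mean $\pi$, variance at least $r^2$ and $S(Q)<\infty$. We write $g[u,v]=\{g(v)-g(u)\}/(v-u)$, with $g[u,u]=g'(u)$, and $H_B=\{h:|g(h)|\le B\}$.

**Theorem 3.1.** *We have*
$$\mathcal I_H(m)=\{\beta:\ T(Q)=c^\top\beta\ \text{ and }\ S(Q)\ge\|\beta\|^2\ \text{ for some }Q\in\mathcal Q\}. \tag{5}$$
*This set is convex and invariant under rotations about $b$. Each of its points is the slope of a finitely supported law with moments $m$.*

*(a) If $H=(0,1)$, then*
$$\mathcal I_H(m)=\{\beta:c^\top\beta>\kappa r^2\}\cup\{\kappa b\},$$
*where $\kappa=\min\{g[u,v]:0<u<\pi<v<1,\ (\pi-u)(v-\pi)=r^2\}$.*

*(b) If $H$ is compact, let $k_-$ and $k_+$ be the minimum and maximum of $g[\pi,h]$ over $h\in H$. Then $\mathcal I_H(m)$ is a compact subset of the ball whose diameter joins $k_-b$ to $k_+b$.*

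*(c) Let $H=H_B$, $\pi=1/2$ and $2r<z=\tanh(B/2)$. For $0\le u\le2r$, put $B_u=2\operatorname{artanh}u$ and $\theta_u=(4r^2-u^2)/(z^2-u^2)$. Then $\mathcal I_H(m)$ is the union over $u$ of the discs*
$$2c^\top\beta=\theta_uBz+(1-\theta_u)B_uu,\qquad 2r\|\beta_\perp\|\le\sqrt{\theta_u(1-\theta_u)}\,(Bu-B_uz).$$

All proofs are provided in the Appendix.

These restrictions on $\beta$ do not require a correct model. If a coefficient vector solves the logistic score equations, then replacing the conditional law of $Y$ by the fitted one leaves $m$ unchanged. The restrictions therefore apply to the maximum likelihood estimator of a finite sample, with $m$ the sample moments and $H$ containing the fitted risks. For that estimator, Owen and Roediger (2014) proved $c^\top\beta>0$. Part (a) improves this to $c^\top\beta\ge\kappa r^2$.

Privacy guarantees require bounded covariates, so one may hope that such a bound can replace a bound on the risks. For an ellipsoidal bound there is an exact threshold.

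**Proposition 3.1.** *Consider the laws in $\mathcal P_{(0,1)}$ with moments $m$ that satisfy $(X-\mu)V^{-1}(X-\mu)^\top\le K^2$, and suppose that one exists. Their slopes form a bounded set if and only if $Kr<\min(\pi,1-\pi)$.*

Equivalently, the least squares fit must lie strictly between 0 and 1 on the whole ellipsoid.

### 3.2 Inference from masked data

The distribution of the release depends on more than $m$. The next lemma shows that this extra dependence cannot be used to identify the slope.

**Lemma 1.** *Let $P,P'\in\mathcal P_H$ have the same moments, and let $P_n,P_n'$ be the laws of the release. There is a constant $C=C(P,P')$ such that $\operatorname{TV}(P_n,P_n')\le C/\sigma_x$ for all $n\ge p+2$ and $\sigma_y\ge0$. If $\inf_n\sigma_x>0$, the two sequences are mutually contiguous.*

**Theorem 3.2.** *Let the true law belong to $\mathcal P_H$ and have moments $m$.*

*(a) Suppose that $\sigma_x\to\infty$ and that $C_n$ has asymptotic coverage at least $1-\alpha$ under each fixed law in $\mathcal P_H$. Then $\liminf P(\beta'\in C_n)\ge1-\alpha$ for every $\beta'\in\mathcal I_H(m)$. For $\alpha=0$, it suffices that $\inf_n\sigma_x>0$.*

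*(b) If $\sigma^4/n\to0$, then*
$$\widehat C_n=\bigcup\{\mathcal I_H(m'):|m'-\hat m|\le\delta_n^{1/2}\}$$
*has coverage tending to one. It excludes each point outside the closure of $\mathcal I_H(m)$ with probability tending to one.*

For example, let $H=(0,1)$ and $\sigma_x\to\infty$, and suppose that some covariate other than the $j$th is correlated with $Y$. The half-space then contains a point with $\beta_j=0$. By Lemma 1, no test of $\beta_j=0$ that is asymptotically valid on $\mathcal P_H$ has asymptotic power above its level. This holds even when the data actually come from a Gaussian mixture.

We next consider the conditional mixture model of Nghiem et al. (2024):
$$X\mid(Y=j,Z)\sim N(\mu_j+Z\mathbf C,\Sigma),\qquad g\{P(Y=1\mid Z)\}=\gamma_0+Z\gamma_1.$$
They show that $Y$ given $(X,Z)$ is logistic, with slopes $\beta_X=\Sigma^{-1}(\mu_1-\mu_0)^\top$ and $\beta_Z=\gamma_1-\mathbf C\beta_X$.

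**Proposition 3.2.** *Let the law of $(Z,Y)$ range over $\mathcal P_H$, and write $m_Z$ for its moments. The slopes compatible with the moments of $(X,Z,Y)$ are exactly*
$$\{\beta_X\}\times\big(\mathcal I_H(m_Z)-\mathbf C\beta_X\big).$$
*Theorem 3.2(a) holds for this model and this set.*

Nghiem et al. remarked that least squares does not generally estimate $\beta_Z$. The proposition extends that limitation to every method and gives the information that remains.

### 3.3 Optimal estimation from masked data

The component $\beta_\perp$ is lost through masking alone, without any help from the noise.

**Lemma 2.** *Fix $P\in\mathcal P_H$ and $\epsilon>0$. There is a regular family $\mathcal F\subset\mathcal P_H$, obtained from $P$ by affine transformations of $X$ and having moments within $\epsilon$ of those of $P$, with the following property. For all noise levels, including zero, and all estimators,*
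$$\liminf_{n\to\infty}\ \sup_{P'\in\mathcal F}P'\big\{\|\hat\beta-\beta(P')\|\ge\|\beta_\perp(P)\|-\epsilon\big\}\ge\tfrac12.$$

For $\mathcal P\subset\mathcal P_H$, define the *minimax error* $\mathcal R(\mathcal P)$ as the infimum of all $e$ for which some estimator satisfies
$$\sup_{P\in\mathcal F}P(\|\hat\beta-\beta\|>e)\to0\quad\text{for every regular }\mathcal F\subset\mathcal P.$$
The *minimax relative error* is defined with $e\|\beta\|$ in place of $e$.

**Theorem 3.3.** *Let $H$ be compact, $p\ge2$ and $\sigma^4/n\to0$, with $\sigma=0$ allowed.*

*(a) The minimax error is*
$$\mathcal R(\mathcal P_H)=\mathcal E(H):=\min_{a,k}\max_{h\in H}|g(h)-a-kh|.$$
*It is attained by $k_*\hat b$, where $k_*$ is the minimizing slope.*

*(b) Over the laws with a given prevalence $\pi$ in the interior of $H$, the minimax relative error is $(k_+-k_-)/(k_++k_-)$. It is attained by $\hat b$ times the harmonic mean of $k_-$ and $k_+$.*

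*(c) Over the laws with moments within $\delta$ of $m$, the minimax error converges as $\delta\downarrow0$ to $\rho$, where*
$$\rho^2=\max_{Q\in\mathcal Q}\{S(Q)-T(Q)^2/r^2\}.$$
*This is the radius of the smallest ball containing $\mathcal I_H(m)$, and the center of that ball is a multiple of $b$. A single estimator attains this limit at every $m$.*

For symmetric intervals we can compare the cLS estimator with the optimum exactly.

**Proposition 3.3.** *For $H=H_B$,*
$$\sup_{\mathcal P_H}\|b/\tau^2-\beta\|=\sinh B-B,\qquad \mathcal E(H)=\sinh\ell-\ell,\qquad k_*=2+2\cosh\ell,$$
*where $\ell\in(0,B/2)$ solves $(1+\cosh\ell)\tanh(B/2)+\sinh\ell-\ell=B$. The ratio of the two errors exceeds 8 for every $B>0$ and tends to infinity with $B$.*

### 3.4 Multinomial responses

Nghiem et al. proposed handling $J$ classes by releasing $J-1$ indicators. Let $Y$ and $\eta$ now be row vectors of length $J-1$, let $g(\eta)$ be the vector of log-odds against the last class, and let $\beta$ be $p\times(J-1)$. We use $\|\beta\|^2=\operatorname{tr}(\beta^\top V\beta)$ and take $H$ to be a compact subset of the open simplex with nonempty interior.

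**Proposition 3.4.** *If $p\ge2(J-1)$ and $\sigma^4/n\to0$, then*
$$\mathcal R(\mathcal P_H)=\min_{a,\mathbf K}\max_{h\in H}|g(h)-a-h\mathbf K|,$$
*where $|\cdot|$ is the Euclidean norm. The value is attained by $\hat b\mathbf K_*$, with $\mathbf K_*$ a minimizing matrix.*

## 4 Numerical illustration

The loss of identification already occurs with three covariate patterns. Suppose half of a population is exposed. A covariate $Z$ equals 2 for every exposed person. Among the unexposed it equals 1 with probability $3/4$ and 5 otherwise. Let the risk be $Z/10$.

The logistic model in exposure and $Z$ holds exactly, and the adjusted odds ratio for exposure is $3^{3/2}/4\approx1.30$. Exposure is uncorrelated with both $Z$ and $Y$. Exchanging the two exposure labels therefore preserves all first and second moments, but changes the odds ratio to about $0.77$.

Table 1 evaluates the formulas of Section 3.3; no simulation is involved. A bound for the $j$th coefficient follows on multiplying the absolute error by $\{(V^{-1})_{jj}\}^{1/2}$.

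**Table 1.** Limiting worst-case errors.

| Risk interval | $k_*$ | Minimax error | cLS error | Minimax relative error at $\pi=1/2$ |
|---|---|---|---|---|
| [0.30, 0.70] | 4.18 | 0.012 | 0.105 | 2.9% |
| [0.20, 0.80] | 4.46 | 0.050 | 0.489 | 7.2% |
| [0.10, 0.90] | 5.07 | 0.171 | 2.247 | 15.7% |
| [0.05, 0.95] | 5.77 | 0.349 | 6.529 | 24.1% |

## 5 Conclusion

Under a uniformly random mask, the Gaussian assumption of Nghiem et al. is what identifies the logistic slope. With no assumption in its place, a nonzero slope is located only within a half-space. A known compact range of risks restores a finite error, and we have given its optimal value for $p\ge2$.

These results do not conflict with the consistency of cLS under its own model. The optimal estimators use knowledge of $H$, which cLS does not, and $H$ is best treated as a sensitivity parameter. Further knowledge of the support can also shrink the identified set. For instance, two moments determine the joint law of two binary covariates. An explicit description for general known supports remains open.

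## A Appendix

We use three classical facts.

- **Finite support.** A law can be replaced by a finitely supported law on the same set while preserving finitely many given integrals (Richter, 1957).
- **Gauss quadrature.** A nondegenerate law on $H$ shares its first three moments with a two-point law on $H$. If $f^{(4)}>0$, the two-point law gives a strictly smaller integral of $f$, unless the laws coincide (Karlin and Studden, 1966).
- **Alternation.** A line is the best uniform approximation to a continuous function on a compact interval if and only if the error attains its maximum modulus at three points with alternating signs.

### A.1 Proof of Theorem 3.1

After an affine change of $X$, assume $\mu=0$ and $V=I$. On laws with mean $\pi$, the variance and $T$ are affine in $Q$, and $S$ is concave. Indeed, $T(Q)=\int f\,dQ$ with $f(h)=(h-\pi)g(h)$. Moreover,
$$f''(h)=\frac1h+\frac{\pi}{h^2}+\frac1{1-h}+\frac{1-\pi}{(1-h)^2},$$
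so $f''>0$ and $f^{(4)}>0$.

The inclusion $\subset$ in (5) follows from (3). Conversely, suppose $Q\in\mathcal Q$ has $T(Q)=t=c^\top\beta$ and $S(Q)\ge\|\beta\|^2$. Then $t>0$, so $\beta\ne0$.

We first arrange that $S(Q)=\|\beta\|^2$. The two-point laws in $\mathcal Q$ are indexed by the connected set
$$\{(u,v)\in H^2:u<\pi<v,\ (\pi-u)(v-\pi)\ge r^2\}.$$
Gauss quadrature gives one with $T\le t$. Another has $T\ge t$: for compact $H$ use its endpoints and the convexity of $f$, and otherwise let $u\to0$ and $v\to1$. Hence some two-point law $Q_2\in\mathcal Q$ has $T(Q_2)=t$. Under this law $g(\eta)$ is affine in $\eta$, so
$$S(Q_2)=t^2/\operatorname{Var}_{Q_2}\eta\le t^2/r^2\le\|\beta\|^2.$$
A mixture of $Q$ and $Q_2$ therefore has $T=t$ and $S=\|\beta\|^2$. We may take it to be finitely supported.

Draw $\eta$ from this mixture and put
$$e=\frac{\beta}{\|\beta\|},\quad U=\frac{g(\eta)-Eg(\eta)}{\|\beta\|},\quad d=c-(e^\top c)e,\quad \xi=\eta-\pi-(e^\top c)U.$$
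Then $U$ has variance one and $\operatorname{Cov}(U,\eta)=e^\top c$. Thus $\xi$ is uncorrelated with $U$, and its variance is $s^2=\operatorname{Var}\eta-(e^\top c)^2\ge\|d\|^2$. Define
$$X=Ue^\top+\xi d^\top/s^2+N,$$
where $N$ is independent, centered and finitely supported, with covariance $I-ee^\top-dd^\top/s^2\succeq0$. If $s=0$, then $d=0$ and the terms containing $s$ are omitted.

Now $\operatorname{Var}X=I$, $\operatorname{Cov}(X,\eta)=c$ and $X\beta=g(\eta)-Eg(\eta)$. Drawing $Y$ with success probability $\eta$ proves (5). Convexity follows by mixing laws $Q$, because $S$ is concave and $\|\cdot\|^2$ is convex. Rotation invariance is immediate from (5).

*Part (a).* The minimum defining $\kappa$ exists, since $r^2<\pi(1-\pi)$ and $g[u,v]$ diverges at both ends of the constraint curve.

Given $Q\in\mathcal Q$, mix it with the point mass at $\pi$ until its variance is $r^2$, and then apply Gauss quadrature. Neither step increases $T$, so $T(Q)\ge\kappa r^2$. Equality forces $Q$ to be a minimizing two-point law with variance $r^2$. In that case $S(Q)=\kappa^2r^2$, and (5) gives exactly $\beta=\kappa b$.

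For $t>\kappa r^2$, we show that $S$ is unbounded on $\{Q\in\mathcal Q:T(Q)=t\}$. Moving the minimizing pair slightly outward gives a law $Q_0$ with variance above $r^2$ and $T(Q_0)<t$. For large $j$, let $R_j$ be the two-point law with mean $\pi$ and mass $1/j$ at $g^{-1}(-j)$. Then $T(R_j)\to\pi$ and $S(R_j)\sim j$.

For a small fixed $\epsilon$, the law $(1-\epsilon)Q_0+\epsilon R_j$ lies in $\mathcal Q$, has $T<t$, and has $S\to\infty$. Mix it with a fixed $Q_1\in\mathcal Q$ having $T(Q_1)>t$, so as to obtain $T=t$. Its weight in the mixture is at least $1-t/T(Q_1)$, so $S$ still diverges.

*Part (b).* Compactness follows from (5) and weak compactness of $\mathcal Q$. With $\tilde L=L-g(\pi)$,
$$\{\tilde L-k_-(\eta-\pi)\}\{\tilde L-k_+(\eta-\pi)\}\le0.$$
Taking expectations, as in Cassels' inequality, and using $E\tilde L^2\ge\operatorname{Var}L$ and (3), we obtain
$$\|\beta\|^2-(k_-+k_+)c^\top\beta+k_-k_+r^2\le0. \tag{6}$$
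This is the stated ball.

*Part (c).* Put $w=(2\eta-1)^2$ and
$$A(w)=\sqrt w\operatorname{artanh}\sqrt w=\sum_{j\ge1}\frac{w^j}{2j-1},\qquad D(w)=\operatorname{artanh}^2\sqrt w=\sum_{j\ge1}\frac{w^j}{j}\sum_{i=1}^j\frac1{2i-1}.$$
For $Q\in\mathcal Q$ we have $Ew\ge4r^2$, $T=EA(w)$ and $S\le4ED(w)$.

Let $Q_u$ be symmetric about $1/2$, with $w=z^2$ with probability $\theta_u$ and $w=u^2$ otherwise. It has $Ew=4r^2$ and $S=4ED(w)$. Substituting it in (5) gives the stated disc.

Conversely, let $\beta\in\mathcal I_H(m)$ correspond to $Q$. Jensen's inequality gives $T(Q)\ge A(4r^2)$, and (6) gives $T(Q)\le k_+r^2$ with $k_+=2B/z$. These bounds are the values of $T(Q_u)$ at $u=2r$ and $u=0$. Hence $T(Q)=T(Q_u)$ for some $u$, and it remains to prove $S(Q)\le S(Q_u)$.

Choose $\lambda$ so that the tangent to $F=D-\lambda A$ at $u^2$ meets $F$ at $z^2$. This is possible because $A$ is strictly convex. Then $F''$ changes sign in $(u^2,z^2)$.

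The ratios of the coefficients of $D$ to those of $A$ increase strictly, starting from one. Hence the coefficients of $F''$ change sign exactly once, from negative to positive, and $\lambda>1$. By Descartes' rule of signs, $F$ is concave and then convex, with its inflection in $(u^2,z^2)$. It therefore lies below that tangent on all of $[0,z^2]$.

The tangent has slope $F'(u^2)\le F'(0)=1-\lambda<0$. Consequently,
$$E_QF(w)\le F(u^2)+F'(u^2)(4r^2-u^2)=E_{Q_u}F(w).$$
The two expectations of $A$ agree, so $S(Q)\le4E_QD(w)\le S(Q_u)$. ∎

### A.2 Proof of Proposition 3.1

Again take $\mu=0$ and $V=I$. For $\delta\ge0$, $h\in[\delta,1-\delta]$ and real $x$,
$$\{g^{-1}(x)-h\}x\ge\delta|x|-\frac{|x|}{1+e^{|x|}}\ge\delta|x|-1. \tag{7}$$

Suppose $\delta=\min(\pi,1-\pi)-Kr>0$. Then $\pi+Xb\in[\delta,1-\delta]$. Since $L$ is affine in $X$, we have $E\{(\eta-\pi-Xb)L\}=0$, and (7) gives $E|L|\le1/\delta$. Thus $\|\beta\|^2=E(L\,X\beta)\le K\|\beta\|/\delta$, which bounds the slope.

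Now suppose $Kr\ge\min(\pi,1-\pi)$. By exchanging the response labels, assume $\pi\le1/2$. Note that $K^2\ge p$. For a law of $U$ on $[-K,K]$ with mean zero and variance one, put $\eta_\lambda=g^{-1}(a+\lambda U)$, with $a$ chosen so that $E\eta_\lambda=\pi$. We compare two such laws.

For the law on $\{-K,1/K\}$, we have $E(U\eta_\lambda)\le\pi/K\le r$.

For the second, take $U=Xb/r$ under a law satisfying the hypotheses, so that $E(U\eta)=r$. Let $\eta'=\eta+\epsilon\eta(1-\eta)(U-\theta)$, with $\theta$ chosen to keep the mean $\pi$. For small $\epsilon>0$, we have $\eta'\in[0,1]$ and $E(U\eta')>r$. Applying (7) with $\delta=0$ gives $E(U\eta_\lambda)\ge E(U\eta')-1/\lambda$, which exceeds $r$ for large $\lambda$.

By continuity, for each large $\lambda$ some mixture of the two laws has $E(U\eta_\lambda)=r$. Let $N$ be independent and uniform on an orthonormal basis of $b^\perp$ and its negatives. Set
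$$X=Ub^\top/r+\{(p-1)(K^2-U^2)/(K^2-1)\}^{1/2}N,$$
omitting the second term if $p=1$. With risk $\eta_\lambda$, this law has moments $m$, satisfies $|X|\le K$, and has slope $\lambda b/r$. ∎

### A.3 Proofs for Section 3.2

*Lemma 1.* The moments determine the class means and the pooled covariance $\Sigma=V-cc^\top/\{\pi(1-\pi)\}$, which is positive definite because $\tau^2>0$. Generate both samples with the same $\mathbf y^*$. Let $\mathbf E$ be $\mathbf X^*$ minus its population class means, let $\Pi$ project onto $\operatorname{span}(\mathbf 1,\mathbf y^*)$, and put $G=\mathbf E^\top(I-\Pi)\mathbf E$. Condition 2 gives
$$E\|\Pi\mathbf E\|_F^2\le C,\qquad E\|G-n\Sigma\|_F\le C\sqrt n.$$
The matrix $\Delta=G^{1/2}-(n\Sigma)^{1/2}$ solves $G^{1/2}\Delta+\Delta(n\Sigma)^{1/2}=G-n\Sigma$. Therefore $\|\Delta\|_F\le\|G-n\Sigma\|_F/\{n\lambda_{\min}(\Sigma)\}^{1/2}$. The same bounds hold for the second sample.

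Write $(I-\Pi)\mathbf E=OG^{1/2}$, where $O$ has orthonormal columns in the range of $I-\Pi$, and define $O'$ likewise. Choose an orthogonal $\Omega$ that fixes $\mathbf 1$ and $\mathbf y^*$ and satisfies $\Omega O'=O$. Then
$$d_n:=\|\mathbf X^*-\Omega\mathbf X^{*\prime}\|_F\le\|\Pi\mathbf E\|_F+\|\Pi\mathbf E'\|_F+\|\Delta\|_F+\|\Delta'\|_F,$$
so $Ed_n\le C$.

Use the masks $\mathbf M$ and $\mathbf M\Omega$ for the two samples. Each is uniform and independent of the data. Given everything except $\mathbf U$, the released responses coincide and the released covariates are Gaussian, with means at distance $d_n$. This gives the total variation bound.

For any event $\mathcal A$ and any $t>0$, Markov's inequality and Cauchy–Schwarz also give
$$P_n'(\mathcal A)\le C/t+e^{t^2/(2\sigma_x^2)}P_n(\mathcal A)^{1/2}.$$
The same holds with the laws exchanged, which proves contiguity. ∎

*Theorem 3.2.* For (a), choose a law with moments $m$ and slope $\beta'$, and apply Lemma 1 to the event $\{\beta'\notin C_n\}$.

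For (b), coverage follows from (4). Exclusion follows from (4) and the implication
$$m_j\to m,\quad \beta_j\in\mathcal I_H(m_j),\quad \beta_j\to\beta'\quad\Longrightarrow\quad \beta'\in\overline{\mathcal I_H(m)}. \tag{8}$$
For compact $H$, (8) follows by taking a weak limit of the laws in (5). For $H=(0,1)$, we have $c_j^\top\beta_j\ge\kappa_jr_j^2$, so the $\kappa_j$ are bounded. Their minimizing pairs then stay away from 0 and 1, and a limit pair is feasible for $m$. Thus $c^\top\beta'\ge\kappa r^2$. ∎

*Proposition 3.2.* The parameters $(\mu_0,\mu_1,\mathbf C,\Sigma)$ are determined by the linear regression of $X$ on $(1,Y,Z)$, and hence by the moments. Conversely, these parameters and $m_Z$ determine all first and second moments. The only remaining freedom is the choice of a law for $(Z,Y)$ with moments $m_Z$, so $\gamma_1$ ranges over $\mathcal I_H(m_Z)$. The resulting laws belong to $\mathcal P_{(0,1)}$, so Lemma 1 applies. ∎

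### A.4 Proof of Lemma 2

Define
$$R=2b(c^\top b)^{-1}c^\top-I,\qquad \phi(x)=\mu+(x-\mu)R.$$
Then $R^2=I$, $R^\top VR=V$ and $R^\top c=c$. Hence $(\phi(X),Y)$ has moments $m$ and slope $R\beta=\beta-2\beta_\perp$.

Define $\hat\phi$ in the same way from the moments of a raw sample drawn from $P$. It preserves the sample's first and second moments exactly, and $\hat\phi\to\phi$ almost surely.

Let $A$ be an independent random affine map, with a continuous density supported in a small compact neighborhood of the identity. Let $\mathcal F$ consist of the laws of $(A(X),Y)$ and $(A\circ\phi(X),Y)$ for $A$ in this neighborhood. Drawing $A$ once for the whole sample defines two mixtures over $\mathcal F$.

Put $A'=A\circ\hat\phi\circ\phi$. Given the sample, $A\mapsto A'$ is a linear transformation of the space of affine maps, and it tends to the identity. The conditional law of $A'$ therefore converges in total variation to that of $A$. Up to total variation $o(1)$, the second mixture can thus be generated with covariates
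$$A'\circ\phi(X_i)=A\circ\hat\phi(X_i).$$

Together with $\mathbf 1$ and $\mathbf y^*$, these covariates have exactly the same Gram matrix as the covariates $A(X_i)$. The two data matrices consequently differ by an orthogonal matrix fixing $\mathbf 1$. By Condition 1, their releases have the same law at every noise level.

So the two mixtures of releases are at total variation distance $o(1)$. For a small enough neighborhood, their moments are arbitrarily close to $m$, and their slopes are arbitrarily close to $\beta$ and $R\beta$, respectively. These two points are $2\|\beta_\perp\|$ apart.

Consider the test that selects whichever point is closer to $\hat\beta$. Its two error probabilities sum to at least $1-o(1)$, and each error entails a loss of at least $\|\beta_\perp\|-\epsilon$. ∎

### A.5 Proof of Theorem 3.3

For the lower bounds in (a) and (b), we use one construction. Given a finitely supported $Q$ on $H$, let $\xi\ne0$ be the residual from the linear regression of $g(\eta)$ on $(1,\eta)$. Take $X=(\eta,\xi)$, padded with independent random signs if $p>2$. This gives a law in $\mathcal P_H$ with
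$$\|\beta_\perp\|^2=\operatorname{Var}\xi,\qquad \|\beta\|^2=S(Q). \tag{9}$$

*Part (a).* By (3), $\|\beta-k_*b\|^2\le\operatorname{Var}(L-k_*\eta)\le\mathcal E(H)^2$. Together with (4), this proves the upper bound.

Let $h_1<h_2<h_3$ be alternation points of the best line. Put mass $1/2$ at $h_2$, and divide the other half between $h_1$ and $h_3$ so that it has mean $h_2$. The approximation error then equals $\pm\mathcal E(H)$, has mean zero and is uncorrelated with $\eta$. It is therefore the residual $\xi$. Equation (9) and Lemma 2 give the lower bound.

*Part (b).* Put $k=2k_-k_+/(k_-+k_+)$ and $e=(k_+-k_-)/(k_++k_-)$. Multiplying (6) by $1-e^2$ gives $\|\beta-kb\|^2\le e^2\|\beta\|^2$. Since (6) also gives $\|\beta\|\ge k_-r$, the upper bound follows from (4).

Choose $h_1,h_2\in H\setminus\{\pi\}$ with $k_i=g[\pi,h_i]$ arbitrarily close to $k_-$ and $k_+$. Put mass $\epsilon/\{k_i(h_i-\pi)^2\}$ at $h_i$. Put the rest at a point $\pi+O(\epsilon)$ that makes the mean $\pi$. As $\epsilon\to0$,
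$$\operatorname{Var}\eta\sim\epsilon(k_1^{-1}+k_2^{-1}),\qquad T\sim2\epsilon,\qquad S\sim\epsilon(k_1+k_2).$$
Hence $\operatorname{Var}\xi/S\to(k_2-k_1)^2/(k_2+k_1)^2$. Apply (9) and Lemma 2, noting that affine changes of $X$ preserve $\pi$ and $\|\beta\|$.

*Part (c).* Let $Q^\dagger$ attain the maximum and put $k=T(Q^\dagger)/r^2$. For $Q\in\mathcal Q$, optimality along $(1-\epsilon)Q^\dagger+\epsilon Q$ and concavity of $S$ give
$$S(Q)-2kT(Q)\le S(Q^\dagger)-2kT(Q^\dagger)=\rho^2-k^2r^2.$$
By (5), $\|\beta-kb\|\le\rho$ on $\mathcal I_H(m)$. Also by (5), the set contains $kb\pm u$ whenever $u\perp b$ and $\|u\|=\rho$. This identifies the smallest ball, and Lemma 2 gives the lower bound.

For the upper bound, take the center of the smallest ball containing $\widehat C_n$, in the norm defined by $\hat V$. By (6) and (8), the sets $\mathcal I_H(m')$ lie in any prescribed neighborhood of $\mathcal I_H(m)$ once $m'$ is close enough to $m$. By (4), with probability tending to one uniformly over regular families, that ball contains $\beta$ and has radius at most $\rho+\epsilon$, provided $\delta$ is small enough. ∎

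### A.6 Proofs of Propositions 3.3 and 3.4

*Proposition 3.3.* For $0\le s\le B$, let
$$\psi_s(x)=(1+\cosh s)\tanh(x/2)-x.$$
Then $\psi_s(L)=k(\eta-1/2)-L$ with $k=2+2\cosh s$. The function $\psi_s$ is odd, increases on $[0,s]$ to the value $\sinh s-s$, and decreases afterward.

Since $E\{\eta(1-\eta)\}\le\tau^2\le1/4$, we have $1/\tau^2=2+2\cosh s$ for some $s\in[0,B]$. By (3),
$$\|b/\tau^2-\beta\|\le\max_{|x|\le B}|\psi_s(x)|\le\max\{\sinh B-B,\ B-2\tanh(B/2)\}.$$
The last maximum is $\sinh B-B$, because $B-2\tanh(B/2)\le B^3/12$. Equality is attained when the covariates are independent random signs and $L=BX_1$.

The function $s\mapsto\psi_s(s)+\psi_s(B)$ is increasing and is negative at zero. At $s=B/2$ it equals $2\sinh s+\tanh s-3s$. This is positive, since $2\cosh x+\cosh^{-2}x>3$ for $x>0$. So the function has a unique root $\ell\in(0,B/2)$.

The error $\psi_\ell$ alternates at $-B,-\ell,\ell,B$, which gives $\mathcal E(H)$ and $k_*$. Comparing power series shows that $8\{\sinh(B/2)-B/2\}<\sinh B-B$. Finally, $\mathcal E(H)\le B$, so the ratio diverges. ∎

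*Proposition 3.4.* Denote the stated value by $\mathcal E$. The matrix $\beta-b\mathbf K_*$ is the least squares slope of $L-\eta\mathbf K_*$ on $X$. Its squared norm is thus at most $\operatorname{tr}\operatorname{Var}(L-\eta\mathbf K_*)\le\mathcal E^2$, and (4) gives the upper bound.

The laws on $H$ form a weakly compact convex set, and the integral below is linear in $Q$ and convex in $(a,\mathbf K)$. The minimax theorem gives
$$\mathcal E^2=\max_Q\min_{a,\mathbf K}\int|g(h)-a-h\mathbf K|^2\,dQ(h).$$
At an arbitrarily small loss, take $Q$ finitely supported with nonsingular covariance. Let $\xi$ be its vector regression residual. Form $X$ from $\eta$, a basis for the span of the coordinates of $\xi$, and independent signs. This is possible because $p\ge2(J-1)$.

Then $b$ has full column rank, and the component of $\beta$ orthogonal to its column space has squared norm $E|\xi|^2$. The proof of Lemma 2 applies with the same formula for $R$ and gives the lower bound. ∎

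## References

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Ding, A. A., Miao, G., and Wu, S. S. (2020). On the privacy and utility properties of triple matrix-masking. *Journal of Privacy and Confidentiality*, 10(2).

Ding, A. A., Wu, S. S., Miao, G., and Chen, S. (2022). Reducing noise level in differential privacy through matrix masking. arXiv:2201.04211.

Duan, N. and Li, K.-C. (1991). A bias bound for least squares linear regression. *Statistica Sinica*, 1.

Haggstrom, G. W. (1983). Logistic regression and discriminant analysis by ordinary least squares. *Journal of Business & Economic Statistics*, 1.

Halperin, M., Blackwelder, W. C., and Verter, J. I. (1971). Estimation of the multivariate logistic risk function: a comparison of the discriminant function and maximum likelihood approaches. *Journal of Chronic Diseases*, 24.

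Huggins, J. H., Adams, R. P., and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *Advances in Neural Information Processing Systems*, 30.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Kiefer, J. and Wolfowitz, J. (1959). Optimum designs in regression problems. *Annals of Mathematical Statistics*, 30.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Annals of Statistics*, 17.

Manski, C. F. (2003). *Partial Identification of Probability Distributions*. Springer.

Nghiem, L. H., Ding, A. A., and Wu, S. S. (2024). Logistic regression model for differentially-private matrix masking data. arXiv preprint.

Owen, A. B. and Roediger, P. A. (2014). The sign of the logistic regression coefficient. arXiv:1402.0845.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM*, 3.

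Watson, G. S. (1955). Serial correlation in regression analysis. I. *Biometrika*, 42.

Wu, S. S., Chen, S., Burr, D., and Zhang, L. (2017). A new data collection technique for preserving privacy. *Journal of Privacy and Confidentiality*, 7(3).

Zhang, J., Zhang, Z., Xiao, X., Yang, Y., and Winslett, M. (2012). Functional mechanism: regression analysis under differential privacy. *Proceedings of the VLDB Endowment*, 5.
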